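# Optimal Activations for Implicit Neural Representations: A Sharp Trade-off Between Stability and Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling theory suggests judging an activation by whether its neurons can form a Riesz system that reconstructs every signal in a frequency band. On the line, this test favours sinc. We determine its outcome for one hidden layer on the unit ball of $\mathbb R^d$, $d\ge3$, with free weights and biases. If the Gram matrix of the layer has condition number $\kappa$, and signals of bandwidth $\Omega$ are reconstructed with error $\varepsilon$, then
$$\kappa\ge c\min\{\varepsilon^{-2},\sqrt{\log\Omega}\}.$$
This holds at every width, even if each neuron has its own activation. An explicit analytic activation attains $\kappa\le C\varepsilon^{-2}$ at every bandwidth, so it is optimal up to a constant as $\Omega\to\infty$. Sinc is not optimal. At any fixed $\kappa$ its worst-case error tends to $1$, as does that of sine, Gaussian, Gabor and ReLU activations.

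## 1. Introduction

An implicit neural representation (INR) stores a signal in a network that takes coordinates as input. Its quality depends strongly on the activation. Sinusoids (Sitzmann et al., 2020), Gaussians (Ramasinghe & Lucey, 2022) and Gabor wavelets (Saragadam et al., 2023) have all been proposed.

Saratchandran et al. (2024) introduced a common test for these candidates. The neurons should satisfy Riesz bounds, so that the output weights depend stably on the signal, and their span should approximate signals arbitrarily well. They concluded that sinc is optimal. Their analysis concerns equally spaced translates in one variable, whereas radiance fields and shapes have three input coordinates. There each neuron is a ridge function, constant on parallel planes, and the theory of translates does not apply.

We carry out the test on the ball in every dimension $d\ge3$. No activation passes it: a condition number $\kappa$ forces an error of order at least $\kappa^{-1/2}$ at high bandwidth. We then exhibit an activation that reaches this limit. Finally, we prove that a well-conditioned layer with any of the activations above misses some bandlimited signal almost entirely.

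## 2. Related Work

**Ridge systems.** Logan & Shepp (1975) found an orthonormal basis of ridge polynomials on the disc. Petrushev (1998) developed the corresponding redundant expansion on higher-dimensional balls. Candès (1999) constructed frames of ridge functions, and Donoho (2000) obtained orthonormal ridgelets by giving up the ridge form. On cubes, periodic profiles give Riesz bases; see Antezana et al. (2026).

**Conditioning of networks.** Liu et al. (2026) find sharp polynomial condition numbers for localized ReLU$^k$ neurons with quasi-uniform parameters. Bi & Deng (2026) obtain $\exp(\Theta(M\log M))$ for prescribed Gaussian and tanh-difference layers of resolution $M$ on the ball, $d\ge3$. Our lower bound assumes nothing about the activation or the parameters.

**Exponential bases.** Following Kozma et al. (2023), Wan (2026) and Ortega-Cerdà (2026) proved that balls in dimension $d\ge2$ have no Riesz basis of exponentials. Huang (2026) transferred this to polynomial sampling. These are the closest results to ours, and we share with them the idea of moving a stable system across a boundary by modulation. Translation acts diagonally on exponentials. It does not do so on general ridge functions, whose profiles may mix arbitrarily distant scales, and the disc shows that the two problems can have different answers.

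**Tools.** Our energy argument is the martingale obstruction to bounded trees in Hilbert space (see Pisier, 1975). Its use here was suggested by the lower bound for quantum ordered search (Høyer et al., 2002). We also use an approximate joint measurement in the style of Arthurs & Kelly (1965), and an estimate of Davis & Kahan (1970). The optimal activation implements a damped version of the dilation of a frame to a basis (Han & Larson, 2000).

## 3. A stability perspective on INRs

### 3.1 Implicit neural representations

Let $B$ be the open unit ball of $\mathbb R^d$ and $\mathbb S$ its boundary. A *ridge function* is an element of $L^2(B)$ of the form $r(x)=g(\theta\cdot x)$, with $\theta\in\mathbb S$. The profile $g$ may be complex-valued.

A *layer* is a finite family $R=(r_1,\dots,r_W)$ of ridge functions, and the network outputs are the elements of its span $V$. It is a *$\sigma$-layer* if every $r_i$ is a *$\sigma$-neuron* $\alpha_i\sigma(w_i\cdot x+b_i)$. The scalars $\alpha_i$ allow any normalization of the neurons.

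### 3.2 Classical sampling theory

Write $\operatorname{sinc}u=\sin u/u$. Let $PW_\Omega$ consist of the signals in $L^2(\mathbb R^d)$ with Fourier support in $\{|\xi|\le\Omega\}$. For $d=1$, the neurons $\operatorname{sinc}(\Omega x-\pi k)$, $k\in\mathbb Z$, form an orthogonal basis of $PW_\Omega$. They are both perfectly stable and perfectly accurate. We measure these two properties separately.

**Definition 3.1.** The *condition number* $\kappa(R)\in[1,\infty]$ is the ratio of the extreme eigenvalues of the Gram matrix of $R$ in $L^2(B)$, that is, the ratio of its Riesz bounds. The *error at bandwidth $\Omega$* is
$$\varepsilon_\Omega(R)=\sup\{\operatorname{dist}_{L^2(B)}(s,V): s\in PW_\Omega,\ \|s\|_{L^2(\mathbb R^d)}\le1\}.$$
The *saturation error* of an activation is the monotone limit
$$E_\sigma(\kappa)=\lim_{\Omega\to\infty}\ \inf\{\varepsilon_\Omega(R): R\text{ a }\sigma\text{-layer},\ \kappa(R)\le\kappa\}.$$

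Outputting zero shows that $\varepsilon_\Omega(R)\le1$.

### 3.3 Optimal activations via Riesz bounds

Unless stated otherwise, $d\ge3$ and positive constants depend only on $d$. The proofs are in Appendix A.

**Theorem 3.2.** *For every layer $R$ and every $\Omega\ge2$,*
$$\kappa(R)\ge c\min\{\varepsilon_\Omega(R)^{-2},\ \sqrt{\log\Omega}\}.$$
*In particular, $E_\sigma(\kappa)\ge c\kappa^{-1/2}$ for every activation $\sigma$.*

**Corollary 3.3.** *$L^2(B)$ has no Riesz basis consisting of ridge functions.*

The theorem follows from a statement about polynomials. Let $P_V$ and $Q_N$ be the orthogonal projections of $L^2(B)$ onto $V$ and onto the polynomials of degree less than $2N$.

**Proposition 3.4.** *There are constants $c_*>0$ and $C_*,m_0\ge1$ such that, if $m\ge m_0$ and $N\ge e^{C_*m}$ are integers and $\kappa=\kappa(R)<c_*\sqrt m$, then*
$$\|(1-P_V)Q_N\|\ge c_*\kappa^{-1/2},\qquad \|(1-P_V)Q_N\|_{HS}^2\ge e^{-C_*m}N^d .$$

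To prove it, we multiply the coefficient of each neuron by a phase $e^{iq(\theta_i)}$ that depends only on its direction. This preserves the Riesz bounds, whatever the profiles. For $d\ge3$, these phases move wave packets along a curved boundary, whose chords pass through the interior. We arrange the packets in a tree of depth $m$. Accurate reconstruction forces a martingale of squared norm $O(\kappa)$ to gain energy $c/\kappa$ at each level, so $\kappa^2\ge cm$.

The rate $\kappa^{-1/2}$ is attained by the bounded analytic activation
$$\sigma_*(u)=\cos u+\sin\big(\log(1+u^2)\big)\cos(u^2).$$

**Theorem 3.5.** *For $0<\varepsilon\le1$ and $\Omega\ge1/\varepsilon$, there is a $\sigma_*$-layer with at most $C\Omega^d$ neurons, $\varepsilon_\Omega(R)\le C\varepsilon$ and $\kappa(R)\le C\varepsilon^{-2}$. Hence $E_{\sigma_*}(\kappa)\le C\kappa^{-1/2}$.*

Each neuron in this construction has a low-frequency part that carries the signal and a small chirp that separates it from the other neurons. The usual activations cannot do both. For nonzero $f\in H^1(B)$, put $\operatorname{fr}(f)=\|f\|_{H^1(B)}/\|f\|$. We extend functions on $B$ by zero and write $\Phi_X$ for the projection onto $PW_X$.

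**Definition 3.6.** A locally Lipschitz activation is *tame* if for each $\chi\in C_c^\infty(B)$ there are $C_\chi$ and $\psi\in L^2(B)$ such that every neuron $r$ with $\|r\|=1$ satisfies
$$\|\Phi_X(\chi r)\|^2\le C_\chi\big(X|\langle r,\psi\rangle|^2+X^d\operatorname{fr}(r)^{-d-1}\big)\quad\text{for }1\le X\le \operatorname{fr}(r)/C_\chi .$$

**Proposition 3.7.** *The following activations are tame:*

1. *nonnegative locally Lipschitz functions, including ReLU, the sigmoid and the Gaussian;*
2. *sinc and sine;*
3. *the Gabor wavelets $e^{i\omega_0u-u^2}$, $\omega_0\in\mathbb R$.*

**Theorem 3.8.** *If $\sigma$ is tame, then $E_\sigma(\kappa)=1$ for every finite $\kappa\ge1$.*

Together, these results give the following comparison.

| Activation | Saturation error at condition number $\kappa$ |
|---|---|
| any, even chosen separately for each neuron | at least $c\kappa^{-1/2}$ |
| $\sigma_*$ | at most $C\kappa^{-1/2}$ |
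| sinc, sine, Gaussian, Gabor, ReLU, sigmoid | $1$ |

**Remark 3.9.** As in the sampling theorem, one hidden layer must serve the whole band. The results do not concern a layer tuned to a single signal. Nor do they exclude reconstruction by redundant frames, which give up the lower Riesz bound.

## 4. Extensions of the theory

**Other domains.** By an affine change of variables, the results hold on ellipsoids, with constants depending on the ellipsoid. Some restriction on the domain and dimension is necessary, since cubes and the disc have orthonormal bases of ridge functions. We do not settle the case of other curved bodies.

**Deep networks.** A second hidden layer removes the obstruction for the output weights. Sinc is invertible near its zero at $\pi$. By universal approximation in the first layer, the second layer can therefore approximate a small multiple of any finite orthonormal family of polynomials.

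**Moderate bandwidth.** Theorem 3.2 is sharp up to constants once $\log\Omega\ge\varepsilon^{-4}$. We do not know whether the term $\sqrt{\log\Omega}$ is sharp.

## 5. Conclusion

On the line, sinc combines stability with exact reconstruction. On the ball in three or more dimensions, no activation does so with one hidden layer. The best error at condition number $\kappa$ and high bandwidth has order $\kappa^{-1/2}$. A cosine with an added chirp achieves it, while sinc does no better in the worst case than the zero network.

## References

- Antezana, J., Carando, D., Fernández Vidal, T., Scotti, M. Dilation systems with two generators and the optimal Riesz bounds of a basis of ReLU networks. arXiv:2610.41154, 2026.
- Arthurs, E., Kelly, J. L. On the simultaneous measurement of a pair of conjugate observables. *Bell Syst. Tech. J.* 44, 1965.
- Bi, R., Deng, W. Fully deterministic shallow neural networks with localized activations: condition number estimates. arXiv:2610.09357, 2026.
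- Candès, E. J. Harmonic analysis of neural networks. *Appl. Comput. Harmon. Anal.* 6, 1999.
- Davis, C., Kahan, W. M. The rotation of eigenvectors by a perturbation III. *SIAM J. Numer. Anal.* 7, 1970.
- Ditzian, Z. Multivariate Bernstein and Markov inequalities. *J. Approx. Theory* 70, 1992.
- Donoho, D. L. Orthonormal ridgelets and linear singularities. *SIAM J. Math. Anal.* 31, 2000.
- Dunkl, C. F., Xu, Y. *Orthogonal Polynomials of Several Variables*, 2nd ed. Cambridge, 2014.
- Han, D., Larson, D. R. Frames, bases and group representations. *Mem. Amer. Math. Soc.* 147, 2000.
- Høyer, P., Neerbek, J., Shi, Y. Quantum complexities of ordered searching, sorting, and element distinctness. *Algorithmica* 34, 2002.
- Huang, X. Polynomial spaces are locally Paley–Wiener: spectral geometry and sampling redundancy. arXiv:2611.25844, 2026.
- Kozma, G., Nitzan, S., Olevskii, A. A set with no Riesz basis of exponentials. *Rev. Mat. Iberoam.* 39, 2023.
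- Liu, Y., Mao, T., Xu, J. Geometry-dependent approximation and stability properties of shallow ReLU$^k$ networks on bounded Euclidean domains. arXiv:2611.13952, 2026.
- Logan, B. F., Shepp, L. A. Optimal reconstruction of a function from its projections. *Duke Math. J.* 42, 1975.
- Ortega-Cerdà, J. There are no Riesz bases of exponentials in balls and triangles. arXiv:2609.18426, 2026.
- Petrushev, P. P. Approximation by ridge functions and neural networks. *SIAM J. Math. Anal.* 30, 1998.
- Pisier, G. Martingales with values in uniformly convex spaces. *Israel J. Math.* 20, 1975.
- Ramasinghe, S., Lucey, S. Beyond periodicity: towards a unifying framework for activations in coordinate-MLPs. ECCV, 2022.
- Saragadam, V., et al. WIRE: wavelet implicit neural representations. CVPR, 2023.
- Saratchandran, H., Ramasinghe, S., Shevchenko, V., Long, A., Lucey, S. A sampling theory perspective on activations for implicit neural representations. ICML, 2024. arXiv:2402.05427.
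- Sitzmann, V., et al. Implicit neural representations with periodic activation functions. NeurIPS, 2020.
- Szegő, G. *Orthogonal Polynomials*, 4th ed. AMS, 1975.
- Wan, Z. Sets with no Riesz bases of exponentials. arXiv:2609.16674, 2026.

## A. Proofs of results in Section 3.3

### A.1 Preliminaries

In the lower bounds, we multiply all neurons by one scalar so that the Gram matrix has spectrum in $[1,\kappa]$.

**Lemma A.1.** *For $f\in H^1(B)$ and $X\ge1$, we have $\|(1-\Phi_X)f\|^2\le C\operatorname{fr}(f)\|f\|^2/X$.*

*Proof.* We claim that $\|f(\cdot+y)-f\|_{L^2(\mathbb R^d)}^2\le C|y|\,\|f\|\|f\|_{H^1}$, and may assume $|y|\le\frac12$. On $B\cap(B-y)$, the difference has norm at most $\min\{2\|f\|,|y|\|\nabla f\|\}$. The remainder is controlled by the mass of $f$ within distance $|y|$ of $\mathbb S$. For this, integrate the trace inequality $\int_{|x|=t}|f|^2\le C\|f\|\|f\|_{H^1}$, valid for $\frac12\le t\le1$. The lemma follows by applying Plancherel's theorem to the claim and averaging over $|y|\le1/X$. ∎

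**Spherical harmonics.** Give $\mathbb S$ its uniform probability measure. Let $\Lambda\ge0$ be its Laplacian and $Y_l$ the harmonics of degree $l$, with eigenvalue $\lambda_l=l(l+d-2)$. Let $\Pi_n$ project onto degrees at most $n$.

Take a real orthonormal basis of $Y_k$ and divide it by $\sqrt{\dim Y_k}$ to obtain $(y_j)$. Rotation invariance gives, for every tangent vector $e$,
$$\sum_jy_j^2=1,\qquad\sum_jy_j\nabla y_j=0,\qquad\sum_j(\nabla y_j\cdot e)^2=\frac{\lambda_k|e|^2}{d-1}.\tag{1}$$

**A model of $L^2(B)$.** Let $\mathcal K$ be the Hilbert space of square-summable sequences $F=(F_n)_{n\ge0}$ in $L^2(\mathbb S)$ with $F_n(-\theta)=(-1)^nF_n(\theta)$. We call $F_n$ the $n$th *channel*. Put $\Pi=\bigoplus\Pi_n$ and $\mathcal H=\Pi\mathcal K$.

Let $U_n$ be the Gegenbauer polynomial $C_n^{d/2}$, scaled so that $U_n(\theta\cdot x)$ has norm one in $L^2(B)$. Let $\nu_n=\binom{n+d-1}{d-1}$. We use the following facts from Petrushev (1998).

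- For fixed $\theta$, the functions $U_n(\theta\cdot x)$ form an orthonormal basis of the ridge functions with direction $\theta$.
- The formula $F_n(\theta)=\sqrt{\nu_n}\int_B f(x)U_n(\theta\cdot x)\,dx$ defines a unitary map $L^2(B)\to\mathcal H$. It takes the orthogonal polynomials of degree $n$ onto the $n$th channel.

We identify $L^2(B)$ with $\mathcal H$. The quantities in Proposition 3.4 depend continuously on a linearly independent layer. In proving it, we may therefore assume that the profiles are polynomials. The operator $Sf=(\langle f,r_i\rangle)_i$ then has the form
$$(SF)_i=\sum_n\alpha_{i,n}F_n(\theta_i),\tag{2}$$
with finitely many nonzero $\alpha_{i,n}$. On $\mathcal H$ we have $1\le SS^*\le\kappa$. Thus $S^+=S^*(SS^*)^{-1}$ satisfies $\|S^+\|\le1$, $SS^+=1$ and $S^+S=P_V$.

**Modulations.** From now on $Y_2$ denotes the real space of traceless quadratic forms $q(\theta)=\theta^TA\theta$, with $|q|^2=2\operatorname{tr}A^2$ and dimension $D=d(d+1)/2-1$. Note that $\|q\|_\infty\le|q|$. Let $M_q$ be the unitary operator on $\mathcal K$ that multiplies every channel by $e^{iq}$, and let $\mathsf D_q=\operatorname{diag}(e^{iq(\theta_i)})$.

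Given an integer $L\ge1$, call the channel $n$ *high* if $n\ge192d^6L$, and *low* otherwise. Let $\mathcal H^{\rm hi}$ be the sum of the high channels of $\mathcal H$.

### A.2 Results on modulation and convexity

**Lemma A.2.** *$S$ extends to an operator $\tilde S$ on $\mathcal K$ with $\|\tilde S\|\le C_1\sqrt\kappa$, where $C_1\ge1$, and*
$$\|\tilde SM_qh-\mathsf D_qSh\|\le C\sqrt\kappa\,2^{-L}\|h\|\qquad(h\in\mathcal H^{\rm hi},\ |q|\le L).$$

*Proof.* Put $K=12L$ and $k=4d^3K$, so that high channels have $n\ge4d^3k$. Let $\mathcal E\subset\mathcal K$ consist of the $F$ with $\deg F_n\le n$ in low channels and $\deg F_n\le n+K$ in high channels. We first bound (2) on $\mathcal E$.

With $(y_j)$ as in (1), the operator $T_n=\sum_jy_j\Pi_ny_j$ commutes with rotations, so it is scalar on each $Y_l$. We claim that this scalar is at least $1/(4d^3)$ when $n$ is high and $n<l\le n+K$.

Fix a unit vector $f\in Y_l$. Give the degree $l'$ the probability $\sum_j\|\mathrm{proj}_{Y_{l'}}(y_jf)\|^2$. Then $|l'-l|\le k$, and the scalar equals $\mathbb P(l'\le n)$. The variable $Z=(\lambda_{l'}-\lambda_l-\lambda_k)/(kl)$ satisfies $|Z|\le2d$. Since $(\Lambda-\lambda_l-\lambda_k)(y_jf)=-2\nabla y_j\cdot\nabla f$, (1) gives
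$$\mathbb EZ=0,\qquad\mathbb EZ^2=\frac{4\lambda_k\lambda_l}{(d-1)k^2l^2}\ge\frac4d .$$
Hence $\mathbb E\max(-Z,0)\ge d^{-2}$, and $Z\le-1/(2d^2)$ with probability at least $1/(4d^3)$. On this event,
$$\lambda_{l'}-\lambda_n\le dKl+(d-1)k^2-\frac{kl}{2d^2}\le0 .$$
This proves the claim.

For $F\in\mathcal E\ominus\mathcal H$, set $F^j_n=\Pi_n(y_jT_n^{-1}F_n)$. Since $k$ is even, $F^j\in\mathcal H$. Moreover,
$$F=\sum_jy_jF^j,\qquad\sum_j\|F^j\|^2=\sum_n\langle T_n^{-1}F_n,F_n\rangle\le4d^3\|F\|^2.$$
By (2), $(SF)_i=\sum_jy_j(\theta_i)(SF^j)_i$. Cauchy–Schwarz and (1) give $\|SF\|^2\le4d^3\kappa\|F\|^2$. Define $\tilde S$ as the projection onto $\mathcal E$ followed by (2).

Finally, $p=\sum_{j<6L}(iq)^j/j!$ is an even polynomial of degree at most $K$, and $|p-e^{iq}|\le(e/6)^{6L}\le2^{-L}$. We have $ph\in\mathcal E$ and $(\tilde S(ph))_i=p(\theta_i)(Sh)_i$, which gives the last assertion. ∎

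The next lemma expresses the convexity of a frequency band. Its constants are uniform over the channels, which is what allows arbitrary profiles.

**Lemma A.3.** *Let $0<\rho\le L$, and let $(\Sigma_e)_{e\in\mathcal A}$ be finitely many finite subsets of $\{q\in Y_2:|q|\le L\}$. Suppose that for every unit $x\in Y_2$ there is an $e$ such that $\langle q,x\rangle\ge\rho$ for all $q\in\Sigma_e$.*

*Let $F^e$ be a convex combination of vectors $M_{-q}h$ with $q\in\Sigma_e$, $h\in\mathcal H^{\rm hi}$ and $\|h\|\le1$. If $F$ is the mean of the $F^e$, then*
$$\|(1-\Pi)F\|\le\sqrt2\sum_e\|F-F^e\|+C|\mathcal A|\sqrt L/\rho .$$

*Proof.* In Steps 1–4 we work in one high channel $n$. Put $\|f\|_k=\|(1+\Lambda/n^2)^{k/2}f\|$. Since $L\le n$, we have $\|M_{-q}h\|_3\le C\|h\|$ whenever $\deg h\le n$ and $|q|\le L$.

*Step 1: almost commuting operators.* Let $v_1,\dots,v_D$ be an orthonormal basis of $Y_2$, and write $q=\sum q_jv_j$. Define the self-adjoint operators
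$$X_0=\frac{\Lambda-\lambda_n}{nL},\qquad X_j=\frac{i[\Lambda,v_j]}n=\frac in\big((\Lambda v_j)-2\nabla v_j\cdot\nabla\big),\qquad\Gamma_q=\frac{|\nabla q|^2}{nL}\ge0.$$
Then $\Pi_n=\mathbf 1(X_0\le0)$, and the product rule gives
$$M_{-q}X_0M_q=X_0+L^{-1}\sum_{j\ge1}q_jX_j+\Gamma_q .\tag{3}$$

The commutator $[X_0,X_j]$ is $(n^2L)^{-1}$ times a fixed second-order operator. For $j,k\ge1$ and $|q|\le L$, the commutators $[X_j,X_k]$ and $[X_0,\Gamma_q]$ are $n^{-2}$ times first-order operators with bounded coefficients. The commutator $[X_j,\Gamma_q]$ is a function of size $O(L/n^2)$. Each of them therefore maps $f$ to a vector of norm at most $C\|f\|_2/L$.

*Step 2: a joint spectral representation.* Fix a real $g_0\in C_c^\infty(-1,1)$ of unit $L^2$ norm, and put $g(\xi)=L^{-1/4}g_0(\xi/\sqrt L)$. Define an isometry into $L^2(\mathbb R^{D+1};L^2(\mathbb S))$ by
$$(\mathcal Jf)(\xi)=g(\xi_0)\cdots g(\xi_D)\,e^{i\xi_DX_D}\cdots e^{i\xi_0X_0}f .$$
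For $j\ge1$, $e^{i\xi_jX_j}$ is the unitary transport along the fixed vector field $2\nabla v_j$ for time $\xi_j/n\in[-1,1]$. Also, $X_0$ commutes with $\Lambda$. So all the factors are uniformly bounded in $\|\cdot\|_2$.

Let $x_j=-i\partial/\partial\xi_j$. After a Fourier transform in $\xi$, these operators become multiplication by coordinates $(x_0,x')\in\mathbb R\times Y_2$. For smooth $f$,
$$\|x_j\mathcal Jf-\mathcal JX_jf\|+\|\Gamma_q\mathcal Jf-\mathcal J\Gamma_qf\|\le CL^{-1/2}\|f\|_2 .\tag{4}$$
Indeed, differentiating $g$ costs $CL^{-1/2}$. Moving $X_j$ or $\Gamma_q$ past one exponential costs $C\sqrt L\cdot L^{-1}$, by Step 1 and the formula $[A,e^{i\xi X}]=i\int_0^\xi e^{i(\xi-s)X}[A,X]e^{isX}ds$.

The Fourier transform of $g(\xi_0)e^{i\xi_0X_0}f$ is $\hat g(x_0-X_0)f$, and $|\hat g|$ is even. The other factors do not depend on $\xi_0$. Hence
$$\|(1-\Pi_n)f\|\le\sqrt2\,\|\mathbf 1_{\{x_0\ge0\}}\mathcal Jf\|.\tag{5}$$

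*Step 3: small $x'$ is negligible.* By (1) with $k=2$, there is a constant $c_0>0$ such that
$$\sum_{j\ge1}X_j^2=c_0\Big(\frac{\lambda_n}{n^2}+\frac LnX_0\Big)+n^{-2}(\text{a fixed first-order operator}).$$
Let $\mathcal R=\{x_0\ge0,\ |x'|^2\le c_0/2\}$ and $u=M_{-q}h$. Apply (4) to $u$ and to $X_ju$ for $j\ge1$. Since $x'$ is bounded on $\mathcal R$, we obtain
$$\Big\|\mathbf 1_{\mathcal R}\Big(c_0\frac{\lambda_n}{n^2}+c_0\frac Lnx_0-|x'|^2\Big)\mathcal Ju\Big\|\le CL^{-1/2}\|u\|_3 .$$
The multiplier is at least $c_0/2$ on $\mathcal R$. Therefore
$$\|\mathbf 1_{\mathcal R}\mathcal JM_{-q}h\|\le CL^{-1/2}\|h\|.\tag{6}$$

*Step 4: each $\Sigma_e$ excludes a region.* Put $\rho'=\rho\sqrt{c_0/2}$ and
$$\mathcal R_e=\{x_0\ge0,\ \langle q,x'\rangle\ge\rho'\text{ for all }q\in\Sigma_e\}.$$
Fix $q\in\Sigma_e$, and let $Y=\mathbf 1_{\mathcal R_e}\mathcal JM_{-q}$ act on the polynomials of degree at most $n$. On that space, $X_0\le0$. On functions supported in $\mathcal R_e$, the self-adjoint operator $A=x_0+\langle q,x'\rangle/L+\Gamma_q$ is at least $\rho'/L$.

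By (3) and (4), $\|AY-YX_0\|\le CL^{-1/2}$. The identity $Y=\int_0^\infty e^{-sA}(AY-YX_0)e^{sX_0}ds$ now gives
$$\|\mathbf 1_{\mathcal R_e}\mathcal JM_{-q}h\|\le C\sqrt L\,\rho^{-1}\|h\|.\tag{7}$$

*Step 5: summation.* The bounds (5)–(7) are uniform in $n$, so they hold on the direct sum of the high channels. By hypothesis, $\mathcal R$ and the $\mathcal R_e$ cover $\{x_0\ge0\}$. Apply (5) to $F$. On $\mathcal R$, use (6) and $L^{-1/2}\le\sqrt L/\rho$. On $\mathcal R_e$, write $F=(F-F^e)+F^e$ and use (7). ∎

### A.3 A tree of wave packets

Let $\mathcal A$ consist of the $2(D-1)$ signed coordinate vectors of $\mathbb R^{D-1}$. We consider words over $\mathcal A$ of length at most $m$, where $m$ is large. Words of length $m$ are *leaves*, and the others are *inner*. Put
$$\mu=2^{-m},\qquad\eta=20^{-2m},\qquad\tau=\mu^2\eta|\mathcal A|^{-m},\qquad\rho=\eta\tau^2N .$$
For $C_*$ large, $N\ge e^{C_*m}$ implies $\sqrt N/\rho\le\mu$.

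**Lemma A.4.** *There are a random unit vector $a\in\mathcal K$, lying in a single channel $n\in[N,2N)$, and random forms $q_I\in Y_2$, such that the vectors $\varphi_I=M_{q_I}a$ have the following properties.*

1. *$|q_I-q_J|\le C\tau N$ for all words $I,J$.*
2. *For each inner $I$ and unit $x\in Y_2$, there is $e\in\mathcal A$ with $\langle q_J-q_I,x\rangle\ge c\rho$ for all leaves $J$ beginning with $Ie$.*
3. *$\|(1-\Pi)\varphi_I\|\le C\mu$ for inner $I$, and $\|\Pi\varphi_J\|\le C\mu$ for leaves $J$.*
4. *There are vectors $\varphi_I'$ with $\|\varphi_I-\varphi_I'\|\le C\tau$ such that every nonrandom operator $A$ on $\mathcal K$ satisfies $\mathbb E\|A\varphi_I'\|^2\le C\|A\|_{HS}^2/(\rho N^{d-1})$.*

*Proof.* Identify $Y_2$ with $\mathbb R\times\mathbb R^{D-1}$ through an orthonormal basis beginning with $\theta_1\theta_d,\dots,\theta_{d-1}\theta_d$. The first $d-1$ coordinates of $q$ are then its gradient at the pole $\omega=(0,\dots,0,1)$. Split $z\in\mathbb R^{D-1}$ as $(z',z'')$ with $z'\in\mathbb R^{d-2}$. Both blocks are nonempty, because $d\ge3$.

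Define $z_\emptyset=0$ and $z_{Ie}=z_I+20^{-|I|}e$. Set $y_I=|z_I'|^2+\frac12\,20^{-2|I|}$ for inner words and $y_I=|z_I'|^2$ for leaves. Choose the integer $n\in[N,2N)$ and the number $\beta\in[10\eta,20\eta]$ uniformly and independently. Put
$$q_I=\sqrt{\lambda_n}\,\big(1+\tfrac12\tau^2(\beta-y_I),\ \tau z_I\big).$$
Let $a$ be a normalized smooth bump of parity $n$, depending only on $\theta\cdot\omega$ and supported within $N^{-1/2}$ of $\pm\omega$, with $\|\nabla a\|\le C\sqrt N$ and $\|\Lambda a\|\le CN$. Finally, apply one independent Haar-distributed element of $O(d)$ to $\omega$, $a$ and all the $q_I$. This does not affect properties 1–3. Property 1 holds because $y_I$ and $z_I$ are bounded.

*Property 2.* Let $r=20^{-|I|}$. For a leaf $J$ beginning with $I$, put $Z=(z_J-z_I)/r$ and $Y=|Z'|^2-\frac12$. Then $y_J-y_I=r^2Y+2r\,z_I'\cdot Z'$. Hence $q_J-q_I=\Psi(Y,Z)$ for an invertible linear map $\Psi$ with
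$$\|\Psi^{-1}\|\le C/(N\tau^2r^2)\le C/\rho.$$
The vector $\Psi^*x=(\alpha_0,\alpha',\alpha'')$ therefore has maximum norm $\alpha_*\ge c\rho$.

If $J$ begins with $Ie$, then $\|Z-e\|_{\ell^1}\le1/19$. Thus $(Y,Z)$ is within $\ell^1$-distance $\frac14$ of $(\frac12,e)$ when $e$ is in the first block, and of $(-\frac12,e)$ otherwise. The largest value of $\Psi^*x$ at these centres is
$$\max\{\tfrac12\alpha_0+\|\alpha'\|_\infty,\ -\tfrac12\alpha_0+\|\alpha''\|_\infty\}\ge\tfrac12\alpha_* .$$
For a maximizing $e$, we get $\langle q_J-q_I,x\rangle\ge\alpha_*/4$.

*Property 3.* We have
$$|\nabla q_I(\omega)|^2/\lambda_n=1+\tau^2\big(\beta-y_I+|z_I'|^2\big)+\tfrac14\tau^4(\beta-y_I)^2 .$$
For inner words, $y_I-|z_I'|^2\ge200\eta$. Also $|\beta-y_I|\le2$ and $\tau^2\le\eta$. It follows that $|\nabla q_I(\omega)|^2$ is at most $\lambda_n-\rho N$ for inner words, and at least $\lambda_n+\rho N$ for leaves. The product rule gives
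$$\|(\Lambda-|\nabla q_I(\omega)|^2)\varphi_I\|\le CN^{3/2}.$$
So the spectral part of $\varphi_I$ on the wrong side of $\lambda_n$ has norm at most $C\sqrt N/\rho\le C\mu$.

*Property 4.* Let $\zeta=\nabla q_I(\omega)\in\omega^\perp$. The form $q_I(\theta)-(\theta\cdot\omega)(\theta\cdot\zeta)$ has norm $O(\tau N)$ and zero gradient at $\pm\omega$. It is therefore constant up to $O(\tau)$ on the support of $a$. Take $\varphi_I'$ to be the corresponding unimodular multiple of $e^{i(\theta\cdot\omega)(\theta\cdot\zeta)}a$.

Condition on $n$ and $\omega$. The law of $\zeta$ is rotation invariant in $\omega^\perp$, with $|\zeta|\asymp N$ and $d|\zeta|/d\beta\asymp N\tau^2$. Its density is thus at most $C/(\rho N^{d-2})$. Near each of $\pm\omega$, the map $\theta\mapsto(\theta\cdot\omega)(\theta-(\theta\cdot\omega)\omega)$ is a chart with Jacobian comparable to $1$. Plancherel's theorem in these charts gives, for $F\in\mathcal K$,
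$$\mathbb E\big(|\langle F,\varphi_I'\rangle|^2\mid n,\omega\big)\le\frac C{\rho N^{d-2}}\int_{\mathbb S}|F_n|^2|a|^2 .$$
Averaging over $\omega$ replaces $|a|^2$ by $1$. Averaging over $n$ then gives $C\|F\|^2/(\rho N^{d-1})$. Sum over $F=A^*u$, with $u$ running through an orthonormal basis. ∎

### A.4 Proofs of main results

**Proof of Proposition 3.4.** Take the packets of Lemma A.4 and $L=\lceil C\tau N\rceil$, with $C$ large enough that $|q_I-q_J|\le L$. For $m\ge m_0$, the channels $n\ge N$ are high and $2^{-L}\le\mu$. We take $c_*\le1$, so $\kappa\le m$. Write $\approx$ for equality up to an error of norm $Cm^C2^{-m}$. For $m_0$ large, such errors are negligible compared with $1/\kappa$.

*Step 1: removing the low channels.* Put $G=S^+\tilde S:\mathcal K\to V$. Then $\|G\|\le C_1\sqrt\kappa$, $SG=\tilde S$, and $G=P_V$ on $\mathcal H$. The projection $P_{\rm lo}$ onto the low channels of $\mathcal H$ has rank at most $CL^d$. Property 4 and $d\ge3$ give
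$$\mathbb E\sum_{J\text{ leaf}}\|P_{\rm lo}G\varphi_J'\|^2\le\frac{C|\mathcal A|^m\kappa L^d}{\rho N^{d-1}}\le\frac{C|\mathcal A|^m\kappa\tau^{d-2}}{\eta}\le C\kappa\mu^2 .$$
So, with probability at least $\frac12$, we have $P_{\rm lo}G\varphi_J\approx0$ for all leaves. Fix such an outcome.

For inner $I$, put $p_I=\Pi\varphi_I\approx\varphi_I$. We will derive a contradiction from the assumption
$$\|(1-P_V)p_I\|\le\frac1{4C_1\sqrt\kappa}\quad\text{for all inner }I.\tag{8}$$

*Step 2: a martingale.* For a leaf $J$, let $h_J=(1-P_{\rm lo})G\varphi_J\in\mathcal H^{\rm hi}$. Then $\|h_J\|\le C_1\sqrt\kappa$ and $Sh_J\approx\tilde S\varphi_J$. Let $\operatorname{avg}_I$ denote the average over the leaves $J$ beginning with $I$, and define
$$H_I=\operatorname{avg}_IM_{-q_J}h_J,\qquad F_I=M_{q_I}H_I .$$
These vectors have norm at most $C_1\sqrt\kappa$. For inner $I$, $H_I$ is the mean of the $H_{Ie}$.

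Lemma A.2, applied to $p_\emptyset$, gives $\tilde S\varphi_J\approx\mathsf D_{q_J-q_\emptyset}Sp_\emptyset$ for every word $J$. Applying it also to the $h_J$, we obtain
$$\tilde SF_I\approx\operatorname{avg}_I\mathsf D_{q_I-q_J}\tilde S\varphi_J\approx\tilde S\varphi_I .$$
Hence $GF_I\approx P_Vp_I$ for inner $I$. On the other hand, $h_J\in\mathcal H$ and $\Pi\varphi_J\approx0$ for leaves, so
$$\langle F_I,p_I\rangle\approx\langle F_I,\varphi_I\rangle=\operatorname{avg}_I\langle h_J,\varphi_J\rangle\approx0 .$$

*Step 3: energy increments.* Write $GF_I=P_V\Pi F_I+G(1-\Pi)F_I$ and pair with $p_I$. Step 2 gives
$$\|P_Vp_I\|^2\approx-\langle\Pi F_I,(1-P_V)p_I\rangle+\langle G(1-\Pi)F_I,p_I\rangle .$$
By (8), the left side is at least $\frac{15}{16}$ up to a negligible error. The first term on the right has modulus at most $\frac14$. Therefore
$$\|(1-\Pi)F_I\|\ge\frac1{2C_1\sqrt\kappa}.$$

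Apply Lemma A.3 with $F^e=M_{q_I}H_{Ie}/(C_1\sqrt\kappa)$ and
$$\Sigma_e=\{q_J-q_I: J\text{ a leaf beginning with }Ie\}.$$
Property 2 supplies its hypothesis with $c\rho$ in place of $\rho$, and $\sqrt L/\rho\le\mu$. We conclude that $\sum_e\|H_{Ie}-H_I\|\ge c/\sqrt\kappa$. Consequently,
$$\frac1{|\mathcal A|}\sum_e\|H_{Ie}\|^2=\|H_I\|^2+\frac1{|\mathcal A|}\sum_e\|H_{Ie}-H_I\|^2\ge\|H_I\|^2+\frac c\kappa .$$
Starting from the empty word, move $m$ times to a child of largest norm. This gives $cm/\kappa\le C_1^2\kappa$, which contradicts $\kappa<c_*\sqrt m$ if $c_*$ is small.

*Step 4: the two bounds.* We have shown that (8) fails with probability at least $\frac12$. Each $p_I$ is a polynomial of degree less than $2N$ with $\|p_I\|\le1$. This proves the operator norm bound.

Put $A=(1-P_V)Q_N\Pi$. With probability at least $\frac12$, one of the fewer than $|\mathcal A|^m$ inner words has $\|A\varphi_I'\|^2\ge c/\kappa$. Property 4 gives
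$$\|A\|_{HS}^2\ge c\kappa^{-1}|\mathcal A|^{-m}\eta\tau^2N^d\ge e^{-C_*m}N^d$$
for $C_*$ large. ∎

**Proof of Theorem 3.2.** Put $m=\lfloor(\log\Omega)/(4C_*)\rfloor$ and $N=\lceil e^{C_*m}\rceil\le2\Omega^{1/4}$. If $m<m_0$ or $\kappa\ge c_*\sqrt m$, then $\kappa\ge c\sqrt{\log\Omega}$, using $\kappa\ge1$ in the first case.

Otherwise, Proposition 3.4 gives a polynomial $p$ of degree less than $2N$ with $\|p\|=1$ and $\operatorname{dist}(p,V)\ge c_*\kappa^{-1/2}$. The $L^2$ Markov inequality (Ditzian, 1992) states that $\operatorname{fr}(p)\le CN^2$. Comparing $p$ with the bandlimited signal $\Phi_\Omega p$ and using Lemma A.1, we get
$$c_*\kappa^{-1/2}\le\varepsilon_\Omega(R)+C\Omega^{-1/4}.$$
Thus $\kappa\ge c\min\{\varepsilon_\Omega(R)^{-2},\Omega^{1/2}\}$, which suffices. ∎

**Proof of Corollary 3.3.** The initial segments of a Riesz basis have uniformly bounded condition numbers. Restriction $PW_\Omega\to L^2(B)$ is compact, so their errors at any fixed $\Omega$ tend to zero. For large $\Omega$, this contradicts Theorem 3.2. ∎

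**Proof of Theorem 3.5.** The functions $e_k(x)=\cos(k\cdot x-\pi/4)$, $k\in(\mathbb Z+\frac12)^d$, form an orthogonal basis of $L^2([-\pi,\pi]^d)$ with equal norms. Fix a smooth $\chi$, supported inside this cube and equal to $1$ on $B$. For $s\in PW_\Omega$ of norm at most one, expand $\chi s=\sum c_ke_k$. Then $\sum|c_k|^2\le C$, and
$$\sum_{|k|>2\Omega}|c_k|^2\le C\sum_{|k|>2\Omega}\int_{|\xi|\le\Omega}|\hat\chi(k-\xi)|^2d\xi\le C\Omega^{-2}\le C\varepsilon^2 .$$

We use one neuron $r_k=\sigma_*(k\cdot x+b_k)$ for each $|k|\le2\Omega$. Along $b\in-\frac\pi4+2\pi\mathbb N$, the numbers $\log(1+b^2)$ tend to infinity with increments tending to zero. So there is a subsequence along which $\sin\log(1+b^2)\to\varepsilon$. Along it, uniformly on $B$,
$$\sigma_*(k\cdot x+b)=e_k(x)+\varepsilon\cos\big((k\cdot x+b)^2\big)+o(1).$$
Since $k\ne0$, the Riemann–Lebesgue lemma shows that the chirp tends weakly to zero and that its squared norm tends to $|B|/2$.

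Choose the biases one after another, each far enough along this subsequence. The Gram matrix of $(r_k-e_k)$ is then as close as we wish to $\frac12\varepsilon^2|B|\,\mathrm{Id}$. That of $(r_k)$ is as close as we wish to $G_0+\frac12\varepsilon^2|B|\,\mathrm{Id}$, where $G_0$ is the Gram matrix of $(e_k)$ on $B$. As $0\le G_0\le C$, we get $\kappa(R)\le C\varepsilon^{-2}$ and
$$\Big\|s-\sum_{|k|\le2\Omega}c_kr_k\Big\|_{L^2(B)}\le C\varepsilon.$$
For large $\kappa$, take $\varepsilon=C\kappa^{-1/2}$ to bound $E_{\sigma_*}(\kappa)$. For bounded $\kappa$, use $E_{\sigma_*}(\kappa)\le1$. ∎

**Proof of Proposition 3.7.** Here constants may depend on $\chi$ and $\sigma$. Choose $\delta>0$ with $\operatorname{supp}\chi\subset(1-2\delta)B$. Write $r=g(\theta\cdot x)$, and let $\xi_\perp$ be the component of $\xi$ orthogonal to $\theta$. Integrating first over the hyperplanes $\theta\cdot x=t$ gives
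$$|\widehat{\chi r}(\xi)|\le C(1+|\xi_\perp|)^{-d}A,\qquad A=\int_{|t|\le1-2\delta}|g(t)|\,dt.\tag{9}$$
Any bound of this form implies $\|\Phi_X(\chi r)\|^2\le CXA^2$. For nonnegative activations, $A\le C|\langle r,1\rangle|$, which proves part 1.

In the other cases we may assume that $\operatorname{fr}(r)$ is large, and write $g(t)=\alpha\sigma(w(t-t_0))$ with $w>0$.

*Bounds for $\operatorname{fr}(r)$.* For the Gabor wavelet, $|\sigma'(u)|\le C(1+|u|)|\sigma(u)|$. Hence $\operatorname{fr}(r)\le C(1+w^2(1+|t_0|))$.

Sine and sinc satisfy $|\sigma''|\le C(|\sigma|+|\sigma'|)$. For sinc, use $\sigma''=-\sigma-2\sigma'/u$ when $|u|\ge1$, and $\sigma\ge\sin1$ otherwise. Divide $[-1,1]$ into equal intervals of length $h\asymp1/(1+w)$, with $wh$ at most a small constant. On one interval, consider the norm $\sup(|f|+h|f'|)$. In this norm, $g$ differs from an affine function by a relative error $O(wh)$. So $h\sup|g'|$ is at most $C$ times the root mean square of $g$ on the middle third. On that third, the slice weight $(1-t^2)^{(d-1)/2}$ is comparable to its maximum over the interval. Summing gives $\operatorname{fr}(r)\le C(1+w)$.

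For sine and sinc we may therefore assume $w\ge2X$. For sine, $|\alpha|\le C$, and so $|\widehat{\chi r}(\xi)|\le Cw^{-d-1}$ for $|\xi|\le X$. Hence sine is tame. For sinc and Gabor neurons there are two cases.

*Case $|t_0|<1-\delta$.* Here $w$ is large. Take a radial $\psi\ge0$ in $C_c^\infty(B)$, equal to $1$ on $(1-\delta/2)B$. Its integral $\tilde\psi(t)$ over $\{\theta\cdot x=t\}$ is smooth and bounded below for $|t|\le1-\delta$. Uniformly as $w\to\infty$,
$$\langle r,\psi\rangle=\frac\alpha w\Big(\tilde\psi(t_0)\int_{\mathbb R}\sigma+o(1)\Big).$$
This follows from dominated convergence for the Gabor wavelet and from Fourier inversion for sinc. In both cases $\int\sigma\ne0$, so $|\alpha|/w\le C|\langle r,\psi\rangle|$.

It remains to see that (9) holds with $|\alpha|/w$ in place of $A$. This is immediate for the Gabor wavelet. For sinc it follows from
$$\widehat{\chi r}(\xi)=\frac\alpha{2w}\int_{-w}^w\hat\chi(\xi-\lambda\theta)e^{-i\lambda t_0}d\lambda .$$

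*Case $|t_0|\ge1-\delta$.* By symmetry, take $t_0>0$. For the Gabor wavelet, compare $|g|$ on $|t|\le1-2\delta$ with $|g|$ on $[1-\frac32\delta,1-\delta]$. Since $\|r\|=1$, this gives $A\le Ce^{-cw^2(1+t_0)}\le Ce^{-c\operatorname{fr}(r)}$.

For sinc, $\|r\|=1$ implies $|\alpha|/w\le C(1+t_0)$. The function $(1+t_0)\chi(x)/(\theta\cdot x-t_0)$ has uniformly bounded derivatives of each order. As for sine, $|\widehat{\chi r}(\xi)|\le Cw^{-d-1}$ for $|\xi|\le X$. ∎

**Proof of Theorem 3.8.** Suppose that a sequence of $\sigma$-layers has condition numbers at most $\kappa$ and errors $\varepsilon_\Omega\le\varepsilon<1$, with $\Omega\to\infty$. Put $N=\lfloor\sqrt\Omega\rfloor$. Constants may now depend on $\kappa$ and $\sigma$.

For a uniformly bounded sequence $A$ of operators with values in $L^2(B)$, define
$$\|A\|_\#=\limsup N^{-d/2}\|A\|_{HS}.$$
Call $A$ *tight* if $\|(1-\Phi_{MN})A\|_\#\to0$ as $M\to\infty$. Tightness is preserved by linear combinations, by limits in $\|\cdot\|_\#$, and by multiplication on the right by bounded sequences. Fix cutoffs $\chi_\delta\in C_c^\infty(B)$ with $0\le\chi_\delta\le1$ and $\chi_\delta=1$ on $(1-\delta)B$.

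*Step 1: $Q_N$ is tight.* We have $U_n(t)^2\le C(1-t^2)^{-d/2}$ (Szegő, 1975, Theorem 7.32.2). By the model in A.1, the kernel of $Q_N$ satisfies
$$Q_N(x,x)\le\sum_{n<2N}\nu_n\int_{\mathbb S}U_n(\theta\cdot x)^2d\theta\le CN^d\int_{-1}^1\frac{du}{(1-|x|^2u^2)^{3/2}}\le\frac{CN^d}{\sqrt{1-|x|^2}} .$$
Hence $\|(1-\chi_\delta)Q_N\|_\#^2\le C\sqrt\delta$.

The orthogonal polynomials of degree $n$ are eigenfunctions of $-\operatorname{div}((\mathrm{Id}-xx^T)\nabla)$ with eigenvalue $n(n+d)$ (Dunkl & Xu, 2014). So $\int_B(1-|x|^2)|\nabla p|^2\le CN^2\|p\|^2$ when $\deg p<2N$. It follows that $\|\nabla(\chi_\delta p)\|\le C_\delta N\|p\|$, and $\|(1-\Phi_{MN})\chi_\delta Q_N\|_\#\le C_\delta/M$. Let $M\to\infty$ and then $\delta\to0$.

*Step 2: multiplication on the left by $T=S^*S$ preserves tightness.* Put $K_\delta=\chi_\delta\Phi_{N/\delta}\chi_\delta$. If $\delta<1/(2M)$, then $K_\delta e^{i\xi\cdot x}=\chi_\delta^2e^{i\xi\cdot x}+o(1)$ in $L^2(B)$, uniformly for $|\xi|\le MN$. Integrating over $\xi$ gives
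$$\|(1-K_\delta)\mathbf 1_B\Phi_{MN}\|_\#^2\le CM^d\delta.$$
Therefore $\|A-K_\delta A\|_\#\to0$ as $\delta\to0$, for every tight $A$. Since $\|T\|\le\kappa$, it suffices to show that $TK_\delta$ is tight for fixed $\delta$.

We have $TK_\delta f=\sum_i\langle f,K_\delta r_i\rangle r_i$. By Lemma A.1, $\operatorname{fr}(r_i)\le X$ implies $\|\Phi_{CX}r_i\|^2\ge\frac12$. Also $\sum_i\|\Phi_{CX}r_i\|^2\le\kappa\|\Phi_{CX}\mathbf 1_B\|_{HS}^2$. Thus
$$\#\{i:\operatorname{fr}(r_i)\le X\}\le CX^d\qquad(X\ge1).\tag{10}$$

Split the sum for $TK_\delta$ at $\operatorname{fr}(r_i)=C_{\chi_\delta}N/\delta$. By tameness and (10), the part above this threshold has squared Hilbert–Schmidt norm at most
$$\kappa\sum\|K_\delta r_i\|^2\le C_\delta\Big(N\sum|\langle r_i,\psi\rangle|^2+N^d\sum\operatorname{fr}(r_i)^{-d-1}\Big)\le C_\delta(N+N^{d-1}).$$
It therefore vanishes in $\|\cdot\|_\#$.

The other part has at most $C_\delta N^d$ terms. By Lemma A.1, each has $\|(1-\Phi_{MN})r_i\|^2\le C_\delta/M$. After applying $1-\Phi_{MN}$, this part has squared Hilbert–Schmidt norm at most $\kappa\sum\|(1-\Phi_{MN})r_i\|^2\le C_\delta N^d/M$. So it is tight.

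*Step 3: a contradiction.* The spectrum of $T$ lies in $\{0\}\cup[1,\kappa]$. Hence $(1-T/\kappa)^k\to1-P_V$ in operator norm, uniformly along the sequence. Since $\|Q_N\|_\#<\infty$, Steps 1 and 2 show that $A=(1-P_V)Q_N$ is tight. As $A=(1-P_V)A$ and $\Omega/N\to\infty$,
$$\|A\|_\#\le\|(1-P_V)\mathbf 1_B\Phi_\Omega A\|_\#+\|(1-\Phi_\Omega)A\|_\#\le\varepsilon\|A\|_\# .$$
Thus $\|A\|_\#=0$. But Proposition 3.4, with a fixed $m\ge m_0$ such that $\kappa<c_*\sqrt m$, gives $\|A\|_\#^2\ge e^{-C_*m}>0$. ∎
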